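\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\TV}{d_{TV}}
\DeclareMathOperator{\Bin}{Bin}

\title{Tight Batch-Size Tradeoffs for\\ Private Learning of Mixtures of Gaussians}
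\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many raw samples an $(\eps,\delta)$-differentially private algorithm must see at once to learn a mixture of $k$ \emph{arbitrary} Gaussians. Ashtiani, Majid, and Narayanan~\cite{AMN24} reduced the univariate sample complexity from quadratic to linear in $k$ by sorting the whole dataset. We prove that, for small $\delta$, this improvement is impossible for algorithms that read the data in small batches, including pan-private algorithms and one-round shuffle and secure-aggregation protocols. With batches of size $b\ge2$, the univariate sample complexity is roughly $k+k^2/b$, and we determine it up to logarithmic factors in all parameters. In $d$ dimensions, batches of constant size force $k^{d+1}$ samples. Our lower bound is \emph{exact} as $\delta\to0$: in every dimension, the sample complexity for total variation error $\alpha$ is
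\[
(1+o(1))\cdot\frac{b}{\BE\big[(\Bin(b,\frac{\alpha}{k-1})-d)_+\big]}\cdot\frac{\log(1/\delta)}{\eps}.
\]
Without any restriction on batches, it is $(1+o(1))\frac{(k-1)\log(1/\delta)}{\alpha\eps}$. The lower bound combines a hybrid argument with pigeonholing over scales.
\end{abstract}

\section{Introduction}

\textbf{Gaussian mixture models} (GMMs) are a standard description of data that comes from several subpopulations. Without privacy, their sample complexity is known. Learning $k$ components in $d$ dimensions up to total variation distance $\alpha$ takes $\widetilde\Theta(kd^2/\alpha^2)$ samples, and no bounds on the means or covariances are needed~\cite{ABH20}.

Under \emph{differential privacy}~\cite{DMNS06}, unbounded parameters become an obstacle, because the learner must discover the location and scale of each component without exposing any sample. For univariate mixtures, Aden-Ali, Ashtiani, and Liaw~\cite{AAL21} find the scales from differences within disjoint pairs of samples. They use $\tO\big(\frac{k^2\log^{3/2}(1/\delta)}{\alpha^2\eps}\big)$ samples. Ashtiani, Majid, and Narayanan~\cite{AMN24} instead sort the dataset and use the gaps between neighbors. This brings the cost down to $\tO\big(\frac{k}{\alpha^2}+\frac{k\log(1/\delta)}{\alpha\eps}\big)$, which they show is nearly optimal. Their algorithm for higher dimensions searches over subsets of the whole dataset.

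Both algorithms of~\cite{AMN24} need a curator who holds all the raw samples together. Many private systems are designed to avoid such a curator: the data stays with clients who each hold a few samples, or it is discarded soon after it arrives. In this work, we ask whether the linear dependence on $k$ survives when raw samples can be compared only within small batches.

We begin with the definitions. Throughout, logarithms are natural, $k\ge2$, $\alpha,\delta\in(0,\frac12]$, and $\eps\in(0,1]$. A \emph{$k$-GMM} is a mixture of at most $k$ Gaussians on $\BR^d$ with nonsingular covariances.

\begin{defn}[Learning GMMs]
An algorithm \emph{learns $k$-GMMs} to accuracy $\alpha$ with $n$ samples if, given $n$ i.i.d.\ samples from any $k$-GMM $\cD$, with probability at least $2/3$ it outputs a $k$-GMM $\hat\cD$ with $\TV(\hat\cD,\cD)\le\alpha$.
\end{defn}

\begin{defn}[Differential privacy]
A randomized map $\cA$ is \emph{$(\eps,\delta)$-DP} if $\BP[\cA(\bX)\in E]\le e^\eps\,\BP[\cA(\bX')\in E]+\delta$ for every event $E$ and all datasets $\bX,\bX'$ that differ in one sample.
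\end{defn}

\begin{defn}[Private batched algorithms]\label{def:batched}
A \emph{$b$-batched} algorithm reads its input once, in consecutive batches $B_1,\dots,B_m$ of $b$ samples (the last may be shorter). It keeps a state $S_t=(U_t,W_t)$. The state $S_0$ is independent of the data, and $S_t$ is computed from $S_{t-1}$, $B_t$, and fresh randomness.
\begin{enumerate}
\item The \emph{record} $U_t$ lies in an arbitrary standard Borel space. The output is computed from $U_m$.
\item The \emph{scratch memory} $W_t$ lies in a finite set $[M]$. The number $M$ may be arbitrarily large, but it is fixed before the data is seen.
\end{enumerate}
The algorithm is \emph{$(\eps,\delta)$-private} if, for each $t$, the map from the dataset to $U_t$ is $(\eps,\delta)$-DP.
\end{defn}

Privacy protects single samples, not whole batches. It is required for only one $t$ at a time, and the scratch memory is not protected at all. The case $b\ge n$ is the usual \emph{central} model. For smaller $b$, the definition covers the following, where each client holds one batch.
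\begin{itemize}
\item Pan-private algorithms~\cite{DNP10,AJM20} with intrusions between batches, and protocols in which clients take turns publishing one private report each. Here $M=1$.
\item One-round secure aggregation~\cite{BIK17} over a finite group, with a differentially private total. The running sum is kept in $W_t$.
\item One-round shuffle protocols~\cite{CSU19} with a bounded number of messages of arbitrary length. Let $U_t$ be the shuffler's output when clients $t+1,\dots,m$ hold fixed dummy data, and let $W_t$ list the sender of each message. Step $t$ replaces the messages of client $t$ and reshuffles.
\end{itemize}

\subsection{Results}

Call a sample \emph{surplus} if at least $d$ earlier samples of its batch came from the same component. Our bounds depend on
\[
\kappa_d(b,w):=\frac{b}{\BE\big[(\Bin(b,w)-d)_+\big]},
\]
the number of samples read per surplus sample of a component of weight $w$. Our first result is a lower bound.

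\begin{theorem}\label{thm:lower}
Suppose an $(\eps,\delta)$-private $b$-batched algorithm learns $k$-GMMs in $d$ dimensions to accuracy $\alpha$ with $n\le\frac1{60\sqrt\delta}$ samples. Then $b>d$, and
\[
n\ \ge\ \kappa_d\Big(b,\frac{2\alpha}{k-1}\Big)\cdot\frac{\log(1/\delta)}{20\eps}
\ \ge\ \frac{k\log(1/\delta)}{80\alpha\eps}\cdot\max\Big\{1,\frac{kd}{11\alpha b}\Big\}^{d}.
\]
\end{theorem}

Some condition relating $n$ and $\delta$ is needed, since an algorithm may copy each sample to its record with probability $\delta$. For large $b$ we recover the $\Omega\big(\frac{k\log(1/\delta)}{\alpha\eps}\big)$ bound of~\cite{AMN24}. For constant $b$ and $d$, the bound grows as $(k/\alpha)^{d+1}$. For $b\le\frac{kd}{22\alpha}$, it is exponential in $d$.

Our second result shows that, for small $\delta$, the shortage of surplus samples accounts for the entire sample complexity, including the leading constant.

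\begin{theorem}\label{thm:exact}
Fix $k,d,\alpha,\eps$, and $b>d$. As $\delta\to0$, the least number of samples with which an $(\eps,\delta)$-private $b$-batched algorithm can learn $k$-GMMs in $d$ dimensions to accuracy $\alpha$ is
\[
(1+o(1))\cdot\kappa_d\Big(b,\frac{\alpha}{k-1}\Big)\cdot\frac{\log(1/\delta)}{\eps}.
\]
\end{theorem}

For $b=d+1$ the coefficient is $(d+1)\big(\frac{k-1}{\alpha}\big)^{d+1}$, and for $b\ge 2kd/\alpha$ it is at most $\frac{2(k-1)}{\alpha}$. Letting $b$ grow, we also settle the dependence on $\delta$ in the model of~\cite{AMN24}.

\begin{corollary}\label{cor:central}
Fix $k,d,\alpha,\eps$. As $\delta\to0$, the least number of samples with which an $(\eps,\delta)$-DP algorithm can learn $k$-GMMs in $d$ dimensions to accuracy $\alpha$ is $(1+o(1))\frac{(k-1)\log(1/\delta)}{\alpha\eps}$.
\end{corollary}

For $d\ge2$, the upper bound of~\cite{AMN24} contains the term $\frac{k^{1.5}\log^{1.5}(1/\delta)}{\alpha\eps}$. In the bound of~\cite{AAL24}, the coefficient of $\frac{\log(1/\delta)}{\eps}$ is $\tO\big(\frac{kd^2}{\alpha^2}+\frac{kd}{\alpha^3}\big)$. By Corollary~\ref{cor:central}, the true coefficient does not depend on $d$.

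In one dimension, we match Theorem~\ref{thm:lower} without taking a limit. Here $\tO$ hides factors polylogarithmic in $k$, $1/\alpha$, $1/\eps$, and $\log(1/\delta)$.

\begin{theorem}\label{thm:1d}
For every $b\ge2$, there is an $(\eps,\delta)$-private $b$-batched algorithm with no scratch memory that learns univariate $k$-GMMs to accuracy $\alpha$ with
\[
n=\tO\left(\frac k{\alpha^2}+\frac{k\log(1/\delta)}{\alpha\eps}+\frac{k^2\log(1/\delta)}{\alpha^2\eps\, b}\right)
\]
samples. If $\alpha$ is below a small constant and $\delta\le(\alpha\eps/k)^8$, this is optimal among all $(\eps,\delta)$-private $b$-batched algorithms, up to the hidden factors.
\end{theorem}

The two known univariate bounds are thus the ends of one optimal tradeoff. At $b=2$ we get the bound of~\cite{AAL21}, improved by a factor $\sqrt{\log(1/\delta)}$. At $b=k/\alpha$ we get the bound of~\cite{AMN24}.

We note the limits of these results. The lower bound is for algorithms that read each sample once. It uses components of doubly exponentially small width (Remark~\ref{rem:range}), so it does not apply when moderate bounds on the parameters are known. In Theorem~\ref{thm:exact} and Corollary~\ref{cor:central}, the rate of convergence depends on the fixed parameters, and we have not optimized it. The algorithm of Theorem~\ref{thm:exact} uses $O(\log^2(1/\delta))$ bits of scratch memory, and we do not know whether its constant can always be attained with none. We do not consider running time.

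\subsection{Related work}

Karwa and Vadhan~\cite{KV18} learn one unbounded univariate Gaussian using a private histogram of differences within pairs, and show that $\Omega(\log(1/\delta)/\eps)$ samples are needed. Unbounded mixtures are studied in~\cite{AAL21,AAL24,AMN24}, and their private learnability also follows from the general reduction of~\cite{AAB26}. These works use the central model. Univariate mixtures in the local model are studied in~\cite{AAS26}. From~\cite{AMN24} we take the layout of the hard instance, with $k-1$ light components, and the plan of finding crude approximations first and refining them afterwards.

Cheu and Ullman~\cite{CU21} prove exponential lower bounds for pan-private and robust shuffle algorithms on high-dimensional discrete problems. We follow their strategy of changing the input one step at a time and comparing the states just after the change. Our hybrids are different, since here a private state can hold an unbounded amount of information about the unknown parameter. To choose them we use pigeonholing over scales, a standard device in harmonic analysis (see, e.g.,~\cite{Bou86}). Our simulation of shuffle protocols is a variant of the one in~\cite{BCJM21}.

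The number $d+1$ also appears in learning with public data. There, $d+1$ public samples let a pure-DP algorithm learn an unbounded Gaussian~\cite{BKS22}, while $d-1$ do not~\cite{BBC23}. The latter bound, like ours, rests on nearly degenerate Gaussians.

Desfontaines et al.~\cite{DVGM22} find the optimal rule for releasing keys of a histogram when each sample votes for one key. In Theorem~\ref{thm:exact}, one sample affects many keys. We handle this with a shared noisy threshold, an idea from the sparse vector technique~\cite{DNR09}.

\section{Technical overview and roadmap}

\subsection{Overview of Theorem~\ref{thm:lower}}

\paragraph{Bird's eye view:} Each light component is a thin slab around a random hyperplane, with its own random width. Any $d$ points lie on some hyperplane, so a batch with at most $d$ samples of a component says almost nothing about its width. We prove that an algorithm that sees only such batches finds the slab with probability $O(n\delta)$. By group privacy, restoring $N$ surplus samples multiplies this bound by $O(e^{\eps N})$. So a typical component needs about $\log(1/\delta)/\eps$ surplus samples.

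\paragraph{First attempt:} One might hope to show that, without surplus, the state learns little about the hyperplane. This is false. Fix any precision. A batch with $d$ samples of the component can vote for their hyperplane, rounded to that precision. If the slab is thin enough, the votes agree and a private histogram releases the result. The algorithm can even use binary search to choose the precision.

\paragraph{In more detail:} What a private state cannot do is depend on \emph{many scales} of one sample. Up to mass $\delta$, the law of the state has a bounded density as a function of that sample. By Plancherel's theorem, most bands of frequencies carry almost none of the energy of this function. For such a band, all noise levels at the corresponding scales have nearly the same effect on the state (Lemma~\ref{lem:scales}).

The exceptional bands for batch $t$ may depend on the earlier batches. We therefore choose the width through a nested sequence of random bands, one per batch. We then raise the noise in batch $t$ to the top of the $t$-th band. After this change, the first $t$ batches are independent of the later choices, so the argument can be repeated. In the end every sample is much noisier than the true width, and the slab cannot be found even without privacy.

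\subsection{Overview of Theorem~\ref{thm:exact} for general GMMs}

To match the lower bound, each surplus sample must multiply the probability of releasing a crude approximation by almost $e^\eps$. We fix a countable net of Gaussians. A batch gives a candidate $j$ votes if $d+j$ of its samples fit that candidate. One sample can change the votes of many candidates, so independent noise would split $\eps$ among them. We instead spend almost all of $\eps$ on one secret threshold. Each vote beyond the threshold publishes its candidate with a small probability. This costs little privacy, because only a constant number of candidates can pass the threshold.

The components that we miss weigh almost $\alpha$ in total. General hypothesis selection~\cite{BKSW19} would multiply this error by a constant, which would change the leading coefficient. We avoid the loss by looking for a partial mixture that lies \emph{below} the true density.

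\subsection{Overview of Theorem~\ref{thm:1d} for univariate GMMs}

We use a dyadic version of the sorted gaps of~\cite{AMN24} inside each batch. A batch votes for every dyadic interval that has a sample in both halves. Changing a sample changes at most two votes, whatever the batch size. A component of weight $w\le1/b$ gives some interval at its own scale $\Omega(b^2w^2)$ expected votes per batch. With $w=\alpha/k$, this yields the last term of Theorem~\ref{thm:1d}.

\subsection{Roadmap}

Appendix~\ref{sec:prelim} collects standard facts. Appendix~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{sec:fine} gives the refinement step, and Appendix~\ref{sec:high} proves Theorem~\ref{thm:exact} and Corollary~\ref{cor:central}. Appendix~\ref{sec:1d} proves Theorem~\ref{thm:1d}.

\appendix

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

\begin{fact}[Group privacy]\label{fact:group}
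If $\cA$ is $(\eps,\delta)$-DP and $\bX,\bX'$ differ in at most $N$ samples, then $\BP[\cA(\bX)\in E]\le e^{\eps N}\big(\BP[\cA(\bX')\in E]+N\delta\big)$ for every event $E$.
\end{fact}

\begin{fact}[Noisy counters]\label{fact:counters}
Consider a countable family of counts computed from a dataset.
\begin{enumerate}
\item If changing one sample changes the counts by at most $\Delta$ in $\ell_1$ norm, then adding independent Laplace noise of scale $\Delta/\eps$ to each count is $(\eps,0)$-DP~\cite{DMNS06}.
\item Let $A=4\log(1/\delta)/\eps$. There is a truncated Laplace distribution supported in $[-A,A]$ whose addition to one count of sensitivity $1$ is $(\eps/2,\delta/2)$-DP~\cite{GDGK20}. So if changing one sample changes at most two counts, each by at most $1$, adding independent copies to all counts is $(\eps,\delta)$-DP.
\end{enumerate}
\end{fact}

A batched algorithm can keep such counters in its record, by starting them at the noise values. Our algorithms have two stages that use disjoint samples, and the second stage sees only the record of the first. Such an algorithm is private if the first stage is private and the second is private for every fixed value of that record.

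\subsection{Gaussian Bounds}

\begin{fact}\label{fact:shift}
Let $p$ be a Gaussian density with covariance $\Sigma\succcurlyeq s^2I$, and let $p_v$ be its translate by $v$. Then $\TV(p,p_v)\le\|\sqrt p-\sqrt{p_v}\|_2\le\frac{\|v\|_2}{2s}$.
\end{fact}

The first inequality is Cauchy--Schwarz. The second follows from $\|\sqrt p-\sqrt{p_v}\|_2^2=2-2e^{-v^\top\Sigma^{-1}v/8}$.

\begin{fact}[\cite{CW01}]\label{fact:cw}
If $f$ is a polynomial of degree at most $2$, $x\sim\cN(0,I)$, and $\BE f(x)^2=1$, then $\BP[|f(x)|\le t]=O(\sqrt t)$, with a universal constant.
\end{fact}

\begin{fact}[\cite{KMV10}]\label{fact:zeros}
A nontrivial linear combination of $j$ univariate Gaussian densities with distinct variances has at most $2(j-1)$ zeros.
\end{fact}

\section{Lower Bound}\label{sec:lower}

Fix an $(\eps,\delta)$-private $b$-batched algorithm with $n$ samples, $m$ batches, and scratch memory $[M]$. Put $K=e^\eps M$.

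\subsection{Pigeonholing over Scales}

\begin{lemma}\label{lem:scales}
Let $\cA$ be a randomized map from $\BR^J$ to pairs $(U,W)$, where $W\in[M]$ and $U$ is $(\eps,\delta)$-DP with respect to changing one coordinate. Let $\theta$ be a Gaussian vector in $\BR^J$ with covariance at least $s^2I$, and let $z\sim\cN(0,I)$ be independent of $\theta$. Write $\Lambda_\sigma$ for the law of $(\theta,\cA(\theta+\sigma z))$. Then, for any $a_0>a_1>\dots>a_R>0$,
\[
\frac1R\sum_{r=1}^R\ \sup_{\sigma,\tau\in[a_r,a_{r-1}]}\TV(\Lambda_\sigma,\Lambda_\tau)\ \le\ J\left(\delta+\sqrt{\frac KR}+\frac{2\sqrt K\,a_0}{s}\right).
\]
\end{lemma}

\begin{proof}
We first move the noise outside $\cA$. Let $\Gamma_\sigma$ be the law of $(\theta-\sigma z,\cA(\theta))$. Given $z$, the pairs defining $\Lambda_\sigma$ and $\Gamma_\sigma$ are the images of $\theta+\sigma z$ and $\theta$ under the same randomized map $y\mapsto(y-\sigma z,\cA(y))$. By Fact~\ref{fact:shift}, $\TV(\Lambda_\sigma,\Gamma_\sigma)\le\sigma\sqrt J/(2s)$.

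Let $G^j_\sigma$ be the operation of adding independent $\cN(0,\sigma^2)$ noise to coordinate $j$. These operations commute and contract total variation distance, and $\Gamma_\sigma=G_\sigma^1\cdots G_\sigma^J\Gamma_0$. Hence, for $\sigma,\tau\le a_0$,
\begin{equation}\label{eq:coordinates}
\TV(\Lambda_\sigma,\Lambda_\tau)\le\frac{a_0\sqrt J}{s}+\sum_{j=1}^J\TV(G_\sigma^j\Gamma_0,G_\tau^j\Gamma_0).
\end{equation}

Fix $j$. Let $\mu_y$ be the law of $(U,W')$, where $U$ is the first part of $\cA$ on input $y$ with $y_j$ replaced by $0$, and $W'$ is independent and uniform on $[M]$. Applying privacy to the projection of an event $E$ onto its first part gives
\[
\BP[\cA(y)\in E]\le K\mu_y(E)+\delta.
\]
Define the measure $\nu(dy,du)=dy\,\mu_y(du)$, where $u$ ranges over pairs. Since $\mu_y$ does not depend on $y_j$, this is the product of Lebesgue measure in $y_j$ and a measure on the other variables. All norms below are with respect to $\nu$.

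Let $p$ be the density of $\theta$. Integrating the last inequality shows that $\Gamma_0(E)\le K\int_Ep\,d\nu+\delta$ for every event $E$. By the Hahn decomposition and the Radon--Nikodym theorem, $\Gamma_0$ is the sum of a measure with density $fp$, where $0\le f\le K$, and a nonnegative measure of mass at most $\delta$. Put $g=f\sqrt p$. Then $\|\sqrt p\|_2=1$ and $\|g\|_2^2\le K\int fp\,d\nu\le K$.

On densities, $G_\sigma^j$ acts by convolution in $y_j$. By Cauchy--Schwarz and Fact~\ref{fact:shift},
\[
\big\|G_\sigma^j(\sqrt p\,g)-\sqrt p\,G_\sigma^jg\big\|_1\le\BE_z\big\|\sqrt{p_{\sigma z_je_j}}-\sqrt p\big\|_2\,\|g\|_2\le\frac{\sqrt K\,a_0}{2s}.
\]
The same holds for $\tau$. Also, $\|\sqrt p\,(G_\sigma^jg-G_\tau^jg)\|_1\le\|G_\sigma^jg-G_\tau^jg\|_2$. Therefore
\begin{equation}\label{eq:one}
\TV(G_\sigma^j\Gamma_0,G_\tau^j\Gamma_0)\le\delta+\frac{\sqrt K\,a_0}{2s}+\frac12\big\|G_\sigma^jg-G_\tau^jg\big\|_2.
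\end{equation}

Finally, take the Fourier transform in $y_j$. For $\sigma,\tau\in[a_r,a_{r-1}]$, the multiplier of $G_\sigma^j-G_\tau^j$ is at most
\[
\phi_r(\omega)=e^{-a_r^2\omega^2/2}-e^{-a_{r-1}^2\omega^2/2}
\]
in absolute value. The $\phi_r$ are nonnegative and their sum telescopes to at most $1$, so $\sum_r\phi_r^2\le1$. By Plancherel's theorem,
\[
\sum_{r=1}^R\ \sup_{\sigma,\tau\in[a_r,a_{r-1}]}\big\|G_\sigma^jg-G_\tau^jg\big\|_2^2\le K.
\]
So the average over $r$ of the supremum of the norm is at most $\sqrt{K/R}$. Substituting into \eqref{eq:one} and \eqref{eq:coordinates}, and using $K\ge1$, proves the lemma.
\end{proof}

\subsection{Datasets without Surplus}

Write points of $\BR^d$ as $(x,y)$ with $x\in\BR^{d-1}$, and put $\bar x=(1,x)\in\BR^d$. For $\beta\in\BR^d$ and $\sigma>0$, let $\cN_{\beta,\sigma}$ be the law of
\[
(x,\ \langle\beta,\bar x\rangle+\sigma z),\qquad x\sim\cN(0,I_{d-1}),\quad z\sim\cN(0,1)\ \text{ independent}.
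\]
This is a nonsingular Gaussian. For $d=1$ it is just $\cN(\beta,\sigma^2)$.

Let $\eta\in(0,1)$ and $H\ge1$ be parameters. The \emph{slab} of $(\beta,\sigma)$ is the set $\{(x,y):|y-\langle\beta,\bar x\rangle|\le\sigma/\eta\}$. It has mass at least $1-\eta$ under $\cN_{\beta,\sigma}$. An output \emph{finds} $(\beta,\sigma)$ if it gives this slab mass greater than $\eta$.

\paragraph{The prior.} Set $R=\lceil K/\delta^2\rceil$ and $\lambda=\delta\eta^2/(2\sqrt KH^2)$. Draw $\beta\sim\cN(0,I_d)$ and independent uniform digits $r_1,\dots,r_m\in\{1,\dots,R\}$. Define
\[
\tau_0=1,\qquad \tau_t=\tau_{t-1}\cdot\lambda^{r_t(R+1)^{m-t}},\qquad \sigma=\lambda\tau_m.
\]
Since $1+\sum_{i>t}R(R+1)^{m-i}=(R+1)^{m-t}$, for every $t \ge 1$ we have
\begin{equation}\label{eq:nested}
\tau_t\cdot\lambda^{(R+1)^{m-t}}\le\sigma\le\tau_t.
\end{equation}

\paragraph{Templates.} A \emph{template} assigns to each position $j\in[n]$ either a fixed point of $\BR^d$ or a vector $x_j\in\BR^{d-1}$. In the second case the position is \emph{active}, and it is filled with $(x_j,\langle\beta,\bar x_j\rangle+\sigma z_j)$ for independent $z_j\sim\cN(0,1)$. Let $Z_t$ be the matrix whose rows are the vectors $\bar x_j$ of the active positions in batch $t$. The template is \emph{regular} if
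\[
1+\sum_{j\text{ active}}\|\bar x_j\|_2^2\le H^2\qquad\text{and}\qquad Z_tZ_t^\top\succcurlyeq H^{-2}I\quad\text{for all }t.
\]
The second condition allows at most $d$ active positions per batch.

\begin{lemma}\label{lem:nosurplus}
Fix a regular template, and draw $(\beta,\sigma)$ from the prior. Then the algorithm finds $(\beta,\sigma)$ with probability at most $4n\delta$.
\end{lemma}

\begin{proof}
In \emph{hybrid $t$}, for $0\le t\le m$, each batch $i\le t$ is filled using the noise level $\tau_i$ in place of $\sigma$. Later batches still use $\sigma$. Hybrid $0$ is the true experiment.

We compare the joint law of the digits, $\beta$, and the output in hybrids $t-1$ and $t$. Let $J_t$ be the number of active positions in batch $t$. If $J_t=0$, the hybrids agree. Otherwise, condition on $r_1,\dots,r_{t-1}$ and $B_1,\dots,B_{t-1}$, which have the same law in both hybrids. We do not condition on the algorithm's state. The remaining digits are still uniform and independent of $\beta$. The conditional law of $\beta$ is Gaussian. All noise levels so far lie in $[\tau_{t-1},1]$, so its inverse covariance is at most
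\begin{equation}\label{eq:posterior}
I+\tau_{t-1}^{-2}\sum_{j\text{ active}}\bar x_j\bar x_j^\top\ \preccurlyeq\ H^2\tau_{t-1}^{-2}I.
\end{equation}
Hence $\theta=Z_t\beta$ is Gaussian with covariance at least $s^2I$, where $s=\tau_{t-1}/H^2$.

Let $\cA(y)$ be the state $S_t$ obtained by running the algorithm from the start on $B_1,\dots,B_{t-1}$ and on the batch whose active points have last coordinates $y\in\BR^{J_t}$. By Definition~\ref{def:batched}, $\cA$ satisfies the hypothesis of Lemma~\ref{lem:scales}. Given the remaining digits, $(\theta,S_t)$ has law $\Lambda_\sigma$ in hybrid $t-1$ and $\Lambda_{\tau_t}$ in hybrid $t$. In both hybrids, $\beta$ is conditionally independent of $S_t$ given $\theta$, and the later batches use the noise level $\sigma$. So $\beta$ and the output are generated from $(\theta,S_t)$ by the same randomized map. The distance between the hybrids is therefore at most $\BE\,\TV(\Lambda_\sigma,\Lambda_{\tau_t})$.

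Put $a_r=\tau_{t-1}\lambda^{(r+1)(R+1)^{m-t}}$ for $0\le r\le R$. Then $a_0\le\lambda\tau_{t-1}$. By \eqref{eq:nested}, both $\sigma$ and $\tau_t$ lie in $[a_{r_t},a_{r_t-1}]$. Since $r_t$ is uniform, Lemma~\ref{lem:scales} bounds the distance by
\[
J_t\big(\delta+\sqrt{K/R}+2\sqrt K\lambda H^2\big)\le3J_t\delta.
\]
Summing over $t$, hybrids $0$ and $m$ are within distance $3n\delta$.

In hybrid $m$, condition on all digits, all data, and the output $\hat\cD$. As in \eqref{eq:posterior}, $\beta$ is Gaussian with covariance at least $\tau_m^2H^{-2}I$. Because $\|\bar x\|_2\ge1$, any fixed point $(x,y)$ lies in the slab with probability at most
\[
\frac{2\sigma}{\eta}\cdot\frac{H}{\sqrt{2\pi}\,\tau_m}\le\frac{\lambda H}{\eta}.
\]
So the expected $\hat\cD$-mass of the slab is at most $\lambda H/\eta$. By Markov's inequality, $\hat\cD$ finds $(\beta,\sigma)$ with probability at most $\lambda H/\eta^2\le\delta$. The total is at most $3n\delta+\delta\le4n\delta$.
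\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proposition}\label{prop:surplus}
Suppose the algorithm learns $k$-GMMs to accuracy $\alpha$. Let $\gamma\in(0,1]$ and $w=\frac{(1+\gamma)\alpha}{k-1}$. Let $N=\sum_{t=1}^m(N_t-d)_+$, where the $N_t\sim\Bin(|B_t|,w)$ are independent. Then
\[
\BP[N>L]\ge\frac\gamma{10},\qquad\text{where}\quad L=\frac1\eps\log\frac{\gamma}{60n\delta}.
\]
\end{proposition}

\begin{proof}
Set $\eta=\frac{\gamma\alpha}{4(k-1)}$. Any $d$ vectors $\bar x_j$ with independent $x_j\sim\cN(0,I_{d-1})$ are almost surely linearly independent. So we can choose $H$ such that, for every choice of at most $d$ active positions per batch, a template with independent standard Gaussian $x_j$ is regular with probability at least $1-\delta$.

Draw $(\beta_i,\sigma_i)$ from the prior, independently for $i=1,\dots,k-1$, and let
\[
\cD=\big(1-(k-1)w\big)\,\cN(0,I_d)+w\sum_{i=1}^{k-1}\cN_{\beta_i,\sigma_i}.
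\]
This is a $k$-GMM, since $(k-1)w\le2\alpha\le1$.

First, an accurate output finds many components. Suppose $\TV(\hat\cD,\cD)\le\alpha$ and $\hat\cD$ fails to find $\ell$ of the pairs. The union of their slabs has $\cD$-mass at least $\ell(w-\eta)$ and $\hat\cD$-mass at most $\ell\eta$. Thus
\[
\ell\le\frac{\alpha}{w-2\eta}=\frac{k-1}{1+\gamma/2}\le(k-1)\Big(1-\frac\gamma3\Big).
\]
The output is accurate with probability at least $2/3$. By symmetry, it finds $(\beta_1,\sigma_1)$ with probability at least $2\gamma/9$.

Next, we bound this probability from above. Draw the dataset $\bX$ together with its component labels. The number of surplus samples of component $1$ has the law of $N$, and we call it $N$. Let $\bX'$ be $\bX$ with these samples replaced by the origin. Condition on the labels, on the samples of the other components, and on the vectors $x_j$ of component $1$. All of these are independent of $(\beta_1,\sigma_1)$. Then $\bX'$ is filled from a template, and this template is regular with probability at least $1-\delta$. By Lemma~\ref{lem:nosurplus}, the algorithm run on $\bX'$ finds $(\beta_1,\sigma_1)$ with probability at most $5n\delta$.

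Now apply Fact~\ref{fact:group} to each outcome of $(\beta_1,\sigma_1,\bX,\bX')$ with $N\le L$, and average. Since $N\le n$, we get
\[
\frac{2\gamma}9\le\BP[N>L]+e^{\eps L}(5n\delta+n\delta)=\BP[N>L]+\frac\gamma{10}.\qedhere
\]
\end{proof}

The probability that the $j$-th sample of a batch is surplus is nondecreasing in $j$, so a short last batch has no more expected surplus per sample than a full one. Also, $x\mapsto(x-d)_+$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:moments}
\BE N\le\frac n{\kappa_d(b,w)}\le nw,\qquad \operatorname{Var}N\le nw.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\gamma=1$. Since $n\le\frac1{60\sqrt\delta}$, we have $L\ge\frac{\log(1/\delta)}{2\eps}>0$. By Proposition~\ref{prop:surplus}, $N$ is not identically zero, so $b>d$. It also gives $\BE N\ge L/10$. With \eqref{eq:moments}, this is the first inequality.

For the second, $(x-d)_+\le\binom x{d+1}$ for all integers $x\ge0$. Therefore
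\[
\BE\big[(\Bin(b,w)-d)_+\big]\le\binom b{d+1}w^{d+1}\le bw\Big(\frac{ebw}{d}\Big)^d.
\]
The left side is also at most $bw$. It remains to use $w=\frac{2\alpha}{k-1}\le\frac{4\alpha}k$ and $4e<11$.
\end{proof}

\begin{remark}\label{rem:range}
The proof uses only widths $\sigma\ge\lambda^{(R+1)^m}$. We may take $H=(nd/\delta)^{O(1)}$. Indeed, the first regularity condition follows from Markov's inequality. For the second, apply Fact~\ref{fact:cw} to $\langle u,\bar x_j\rangle$, where $u$ is a unit vector orthogonal to the other rows of $Z_t$. This bounds the distance from each row to the span of the others, and the least singular value of $Z_t$ is at least the least such distance divided by $\sqrt d$. So $\log\log(1/\sigma)=O(m\log(M/\delta))+\log\log(ndk/\alpha)$ suffices.
\end{remark}

\section{Fine Approximation from Below}\label{sec:fine}

In this section we identify a measure with its density. A \emph{partial mixture} over a set $\cF$ of Gaussians is a nonnegative combination of at most $k$ members of $\cF$ with total weight at most $1$. We first show that a histogram of bounded size can certify that a partial mixture nearly lies below the true density.

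\begin{lemma}\label{lem:partition}
Let $\zeta>0$, and let $\cF$ be a finite set of Gaussians. There is a partition $\cP$ of $\BR^d$, of size bounded in terms of $k,d,|\cF|,\zeta$, such that every $k$-GMM $p$ and every partial mixture $q$ over $\cF$ satisfy
\[
\int(q-p)_+\le\sum_{C\in\cP}\big(q(C)-p(C)\big)_++\zeta.
\]
\end{lemma}

\begin{proof}
Say that a function \emph{crosses} a set if it takes both a positive and a negative value there. For each $\xi>0$, there is a finite partition of $\BR^d$ such that, for every polynomial $f$ of degree at most $2$, the cells crossed by $f$ have standard Gaussian mass at most $\xi$. To see this, normalize $f$ as in Fact~\ref{fact:cw}. Take a box of mass at least $1-\xi/2$, cut it into cubes of diameter $h$, and let its complement be one more cell. The normalized polynomials are uniformly Lipschitz on the box, so $|f|=O(h)$ on each crossed cube. By Fact~\ref{fact:cw}, these cubes have mass at most $\xi/2$ once $h$ is small.

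For each member of $\cF$, take the image of this partition under an affine map that sends $\cN(0,I)$ to that member. Let $\cP$ be the common refinement. The cells of $\cP$ crossed by any one polynomial of degree at most $2$ have $q$-mass at most $\xi$.

Let $f_1,f_2,\dots$ be the at most $2k$ weighted component densities of $q$ and $p$ that have positive weight. The function $s=q/(q+p)$ is a sum of terms $1/(1+\sum_{j\ne i}e^{u_{ji}})$, where $u_{ji}=\log(f_j/f_i)$. Each term is uniformly continuous in the variables $u_{ji}\in[-\infty,\infty]$. So there is a finite set $\mathcal T\subset\BR$, depending only on $k$ and $\zeta$, with the following property: $s$ varies by at most $\zeta/8$ on any set crossed by none of the functions $u_{ji}-t$ with $t\in\mathcal T$. These are at most $4k^2|\mathcal T|$ polynomials of degree at most $2$.

Choose $\xi=\zeta/(8k^2|\mathcal T|)$. The crossed cells then have $q$-mass at most $\zeta/2$, which bounds their contribution to $\int(q-p)_+$. On any other cell $C$, write $q-p=(2s-1)(q+p)$. If $s\le1/2$ throughout $C$, the cell contributes nothing. Otherwise $2s-1\ge-\zeta/4$ throughout $C$, and
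\[
\int_C(q-p)_+\le q(C)-p(C)+\frac\zeta4\big(q(C)+p(C)\big).
\]
The last terms sum to at most $\zeta/2$.
\end{proof}

\begin{lemma}\label{lem:fine}
Given $\cF$, $\zeta>0$, and $\alpha'<1$, there is an $(\eps,0)$-private batched algorithm, for any batch size and with no scratch memory, with the following properties. Its number of samples is bounded in terms of $k,d,|\cF|,\zeta,\eps$. If the components of a $k$-GMM $p$ that are within total variation distance $\zeta$ of some member of $\cF$ have total weight at least $1-\alpha'$, then with probability at least $0.9$ it outputs a $k$-GMM within distance $\alpha'+4\zeta$ of $p$.
\end{lemma}

\begin{proof}
Keep a Laplace counter for each cell of the partition of Lemma~\ref{lem:partition}. A number of samples depending only on $|\cP|,\zeta,\eps$ gives estimates with $\sum_C|\hat p_C-p(C)|\le\zeta$, with probability at least $0.9$. Find a partial mixture $q$ over $\cF$ of total weight $|q|\ge1-\alpha'$ such that $\sum_C(q(C)-\hat p_C)_+\le2\zeta$, and output $q/|q|$.

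Such a $q$ exists: replace each component that is close to $\cF$ by a nearby member of $\cF$, and drop the other components. For any such $q$, Lemma~\ref{lem:partition} gives $\int(q-p)_+\le4\zeta$. Hence
\[
\TV(q/|q|,p)\le1-\int\min(q,p)=1-|q|+\int(q-p)_+\le\alpha'+4\zeta.\qedhere
\]
\end{proof}

\section{The Exact Constant in Every Dimension}\label{sec:high}

Fix $k,d,b,\alpha,\eps$ with $b>d$, and fix a small $\gamma>0$. In this section, constants may depend on all of these, but not on $\delta$ or on the unknown mixture. Put $w=\frac{(1-\gamma)\alpha}{k-1}$ and $\psi=b/\kappa_d(b,w)$. Call a component \emph{heavy} if its weight is at least $w$. Since $w\le1/k$, some component is heavy. So the other components weigh at most $(1-\gamma)\alpha$ in total.

\subsection{Algorithm}

\paragraph{Candidates:} For a Gaussian $G$, let $\Phi(G)=\BE_{x\sim G}[(1,x)(1,x)^\top]$. Define the metric
\[
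\rho(G,G')=\min\big\{r\ge0:\ e^{-r}\Phi(G)\preccurlyeq\Phi(G')\preccurlyeq e^r\Phi(G)\big\}.
\]
Invertible affine maps act transitively on Gaussians and preserve both $\rho$ and $\TV$. Closed $\rho$-balls are compact. It follows that a ball of constant radius contains only a constant number of points at pairwise distance at least $1$. Such a ball also has a $\zeta$-cover in total variation distance of constant size, for each constant $\zeta>0$. Fix a maximal set $\cC$ of Gaussians at pairwise $\rho$-distance at least $1$. It is countable, and every Gaussian is within distance $1$ of it.

\paragraph{Votes:} For $d+1$ affinely independent points $Y$, let $G(Y)$ be the Gaussian with their empirical mean and covariance. Choose a constant $r$ such that $b$ independent samples from a Gaussian $G$ satisfy the following with probability at least $1-\gamma$: every $(d+1)$-subset $Y$ has $\rho(G(Y),G)\le r-1$. By affine invariance, $r$ does not depend on $G$.

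A set of samples \emph{fits} $c\in\cC$ if each of its $(d+1)$-subsets $Y$ is affinely independent and has $\rho(G(Y),c)\le r$. Any $d$ samples fit vacuously. For a batch $B$, let $v_c(B)\ge0$ be the size of the largest subset of $B$ that fits $c$, minus $d$. We use three properties.
\begin{enumerate}
\item[(V1)] Changing one sample changes each $v_c(B)$ by at most $1$. This holds because a subset of a fitting set also fits.
\item[(V2)] $\sum_cv_c(B)\le C_1$ for a constant $C_1$. This holds because each $(d+1)$-subset fits only a constant number of candidates.
\item[(V3)] If $c$ is within distance $1$ of a heavy component, then $\BE\,v_c(B)\ge(1-\gamma)\psi$. This holds because, given the labels, the samples of that component fit $c$ with probability at least $1-\gamma$.
\end{enumerate}

\paragraph{Parameters:} Set
\[
\eps_1=(1-\gamma)\eps,\qquad T=\Big\lceil\frac{\log(2/\delta)}{\eps_1}\Big\rceil,\qquad T_0=\lceil\gamma T\rceil,\qquad m_1=\Big\lceil\frac{(1+3\gamma)T}{(1-\gamma)\psi}\Big\rceil.
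\]
Let $D$ be a constant with $C_1m_1/T_0\le D$ for all $\delta$, and put $\xi=\gamma\eps/(2D)$.

\paragraph{Pseudocode:}
\begin{enumerate}
\item The record holds a set $\cL=\emptyset$ and a uniformly random function $h$ from $\cC$ to a set of $\lceil4(C_1m_1)^2/\delta\rceil$ labels. The scratch memory holds one counter per label, initially $0$. It also holds a threshold $\Theta\in\{T_0,\dots,T_0+T\}$, drawn with $\BP[\Theta=j]\propto e^{\eps_1j}$.
\item For each of the first $m_1$ batches $B_t$ and each $c\in\cC$, repeat the following $v_c(B_t)$ times. Increase the counter of $h(c)$ by one. If it now exceeds $\Theta$, add $c$ to $\cL$ with probability $1-e^{-\xi}$.
\item If $|\cL|>D$, output a fixed Gaussian. Otherwise put $\zeta=\gamma\alpha/4$, and let $\cF$ be the union of constant-size $\zeta$-covers of the unit $\rho$-balls around the members of $\cL$. Run Lemma~\ref{lem:fine} on fresh samples, with $\alpha'=(1-\gamma)\alpha$.
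\end{enumerate}
At most $C_1m_1=O(\log(1/\delta))$ counters are ever nonzero, so the scratch memory takes $O(\log^2(1/\delta))$ bits.

\subsection{Analysis of Crude Approximation}

Let $V_c$ be the total number of votes for $c$ so far. Suppose $h$ is injective on the candidates that have received votes. Then, given $\Theta$, the candidates belong to $\cL$ independently, with probabilities $1-\exp(-\xi(V_c-\Theta)_+)$.

\begin{lemma}\label{lem:privacy}
After each of the first $m_1$ batches, the record $(h,\cL)$ is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
Let $\bX,\bX'$ be neighboring datasets, with totals $V_c,V_c'$. By (V2), at most $2C_1m_1$ candidates receive a vote from either dataset. The function $h$ is injective on them except with probability $\delta/2$. Fix an $h$ that is injective on them.

For $j>T_0$, we compare the run on $\bX$ with $\Theta=j$ to the run on $\bX'$ with $\Theta=j-1$. Put $o_c=(V_c-j)_+$ and $o_c'=(V_c'-j+1)_+$. By (V1), $o_c\le o_c'\le o_c+2$. If $o_c'>0$, then $V_c'\ge T_0$, and by (V2) this happens for at most $D$ candidates. So for every set $S$,
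\begin{align*}
\BP_{\bX}[\cL=S\mid\Theta=j]
&=\prod_{c\in S}(1-e^{-\xi o_c})\prod_{c\notin S}e^{-\xi o_c}\\
&\le e^{2\xi D}\prod_{c\in S}(1-e^{-\xi o'_c})\prod_{c\notin S}e^{-\xi o'_c}
=e^{\gamma\eps}\,\BP_{\bX'}[\cL=S\mid\Theta=j-1].
\end{align*}
Moreover, $\BP[\Theta=j]=e^{\eps_1}\BP[\Theta=j-1]$ and $\BP[\Theta=T_0]\le e^{-\eps_1T}\le\delta/2$. Summing over $j$ gives $\BP_{\bX}[\cL\in E]\le e^\eps\,\BP_{\bX'}[\cL\in E]+\delta/2$ for every event $E$. Averaging over $h$ adds at most $\delta/2$.
\end{proof}

\begin{lemma}\label{lem:crude}
With probability $1-o(1)$ as $\delta\to0$, at the end of Step 2 we have $|\cL|\le D$, and every heavy component is within $\rho$-distance $1$ of a member of $\cL$.
\end{lemma}

\begin{proof}
Except with probability $\delta/2$, $h$ is injective on the candidates that received votes. In that case every member of $\cL$ has more than $T_0$ votes, so $|\cL|\le D$.

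For each heavy component, fix $c\in\cC$ within distance $1$ of it. By (V3), $V_c$ is a sum of $m_1$ independent terms in $[0,b]$ with $\BE V_c\ge(1+3\gamma)T$. By Hoeffding's inequality, $V_c\ge(1+2\gamma)T$ with probability $1-o(1)$. Since $\Theta\le(1+\gamma)T+1$, the candidate $c$ is then left out of $\cL$ with probability at most $e^{-\xi(\gamma T-1)}=o(1)$. A union bound over the components finishes the proof.
\end{proof}

\subsection{Completion of Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The algorithm is private by Lemmas~\ref{lem:privacy} and~\ref{lem:fine}. By Lemmas~\ref{lem:crude} and~\ref{lem:fine}, its error is at most $(1-\gamma)\alpha+4\zeta=\alpha$ with probability $0.9-o(1)$. Step 3 uses a constant number of samples, so the total is
\[
bm_1+O(1)=\frac{1+3\gamma}{(1-\gamma)^2}\cdot\kappa_d(b,w)\cdot\frac{\log(1/\delta)}\eps+O(1).
\]
Since $\kappa_d(b,w)$ is continuous in $w$, letting $\gamma\to0$ proves the upper bound.

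For the lower bound, let $w'=\frac{(1+\gamma)\alpha}{k-1}$. Suppose that, along a sequence $\delta\to0$, there are learners with $n\le(1-\gamma)\kappa_d(b,w')\log(1/\delta)/\eps$. Apply Proposition~\ref{prop:surplus} with weight $w'$. As $\log n=o(\log(1/\delta))$, we have $L=(1-o(1))\log(1/\delta)/\eps$. By \eqref{eq:moments}, $\BE N\le(1-\gamma)\log(1/\delta)/\eps$ and $\operatorname{Var}N=O(\log(1/\delta))$. Chebyshev's inequality gives $\BP[N>L]\to0$, which contradicts the proposition. Now let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:central}]
The output of a private batched algorithm is $(\eps,\delta)$-DP. Since $\BE[(\Bin(b,w)-d)_+]$ lies between $bw-d$ and $bw$, we have $\kappa_d(b,w)\to1/w$ as $b\to\infty$. So Theorem~\ref{thm:exact}, applied with larger and larger constants $b$, gives the upper bound.

Conversely, every $(\eps,\delta)$-DP algorithm is a private $n$-batched algorithm. By \eqref{eq:moments}, the lower bound argument above applies to it with $1/w'$ in place of $\kappa_d(b,w')$.
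\end{proof}

\section{The Univariate Setting}\label{sec:1d}

We describe an algorithm with error $12\alpha$. Rescaling $\alpha$ gives Theorem~\ref{thm:1d}. In this section, constants are universal, and a component is \emph{heavy} if its weight is at least $w=\alpha/k$. A \emph{dyadic interval} is a set $[j2^a,(j+1)2^a)$ with $j,a\in\mathbb Z$.

\subsection{Algorithm}

\paragraph{Crude approximation:} Let $b'=\min\{b,\lceil1/w\rceil\}$, and let $A$ be as in Fact~\ref{fact:counters}. Use $n_1=C\,\frac{A+\log k}{b'w^2}$ samples, for a large constant $C$. Split them within batches into $\Omega(n_1/b')$ disjoint groups of size $b'$, discarding leftovers. A group \emph{votes} for a dyadic interval if both halves of the interval contain a point of the group. For each dyadic interval, keep a count of its votes, with truncated Laplace noise. Let $\cL$ be the set of intervals whose noisy count ends above $A$.

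\paragraph{Fine approximation:} For each $I\in\cL$, take an $\alpha$-cover in total variation distance of
\[
\{\cN(\mu,\sigma^2):\ \mu\in I,\ |I|\le\sigma<2|I|\},
\]
of size $O(1/\alpha^2)$. Let $\cF$ be the union of these covers, chosen so that all variances are distinct. Let $\cH$ be the set of mixtures of at most $k$ members of $\cF$. Cut the line at the quantiles $\alpha/k,2\alpha/k,\dots$ of every member of $\cF$, and let $Z$ be the number of resulting cells. Each cell has mass at most $\alpha/k$ under every mixture in $\cH$.

The rest is minimum distance estimation over unions of intervals, as in~\cite{DHS15}, using the binary tree mechanism~\cite{CSS11}. Arrange the cells in order as the leaves of a balanced binary tree. On $n_2$ fresh samples, keep a Laplace counter of scale $O(\log(Z)/\eps)$ for each node. Let $\mathcal E$ be the family of unions of at most $2k$ intervals made of whole cells. Each $E\in\mathcal E$ is a disjoint union of $O(k\log Z)$ nodes. Let $\hat p(E)$ be the sum of their counters divided by $n_2$. Output a mixture $q\in\cH$ that minimizes $\max_{E\in\mathcal E}|q(E)-\hat p(E)|$. If $\cL$ is empty, output a fixed Gaussian.

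\subsection{Analysis}

\begin{lemma}\label{lem:dyadic}
Adding a point to a group removes no vote and adds at most one.
\end{lemma}

\begin{proof}
No vote can disappear. Suppose adding $x$ creates votes for two intervals. Both contain $x$, so they are nested, say $I\subsetneq I'$. The half of $I'$ that contains $x$ contains $I$, and $I$ contains an old point. The other half of $I'$ contains an old point too. So the group already voted for $I'$, a contradiction.
\end{proof}

Changing a sample amounts to one removal and one addition, so it changes at most two counts, each by at most $1$. By Fact~\ref{fact:counters}, both stages are private. Every interval in $\cL$ has at least one vote, so $|\cL|\le n_1$ by Lemma~\ref{lem:dyadic}. Hence $Z\le(n_1k/\alpha)^{O(1)}$.

\begin{lemma}\label{lem:1dcrude}
With probability at least $0.99$, for every heavy component $\cN(\mu,\sigma^2)$ there is $I\in\cL$ with $\mu\in I$ and $|I|\le\sigma<2|I|$.
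\end{lemma}

\begin{proof}
Let $I$ be the dyadic interval with these two properties. Each half of $I$ has length more than $\sigma/4$ and lies in $[\mu-\sigma,\mu+\sigma]$. So it has mass at least $0.06\,w$ under the mixture. Splitting a group into two parts shows that it votes for $I$ with probability at least
\[
\big(1-(1-0.06\,w)^{\lfloor b'/2\rfloor}\big)^2=\Omega\big((b'w)^2\big),
\]
where we used $b'\ge2$ and $b'w\le2$. The expected number of votes is therefore $\Omega(n_1b'w^2)=\Omega(C(A+\log k))$. The groups are independent. By a Chernoff bound, $I$ gets more than $2A$ votes, and hence enters $\cL$, except with probability $1/(100k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Let $p$ be the true mixture, and assume the event of Lemma~\ref{lem:1dcrude}. The components that are not heavy weigh at most $\alpha$ in total. So some $q^*\in\cH$ has $\TV(q^*,p)\le2\alpha$.

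The family $\mathcal E$ has VC dimension $O(k)$, and with probability $0.99$ every Laplace noise term is $O(\log^2(Z)/\eps)$. Thus, with probability at least $0.9$,
\[
\max_{E\in\mathcal E}|\hat p(E)-p(E)|=O\left(\sqrt{\frac k{n_2}}+\frac{k\log^3Z}{\eps n_2}\right).
\]
This is at most $\alpha$ for some $n_2=\tO\big(\frac k{\alpha^2}+\frac k{\alpha\eps}\big)$. Then $q^*$, and hence $q$, is within $3\alpha$ of $\hat p$ on all of $\mathcal E$. So $|q(E)-q^*(E)|\le6\alpha$ for all $E\in\mathcal E$.

By Fact~\ref{fact:zeros}, the set where the density of $q$ exceeds that of $q^*$ is, up to finitely many points, a union of at most $2k$ intervals. Let $E\in\mathcal E$ be the union of the cells that meet these intervals. This adds parts of at most $4k$ cells, so $q(E)-q^*(E)\ge\TV(q,q^*)-4\alpha$. Hence $\TV(q,q^*)\le10\alpha$ and $\TV(q,p)\le12\alpha$. Since $\frac1{b'w^2}\le\frac k\alpha+\frac{k^2}{\alpha^2b}$, the total $n_1+n_2$ is as claimed.

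It remains to check optimality. The first term is needed even without privacy~\cite{ABH20}. If $n\le\frac1{60\sqrt\delta}$, the other two terms follow from Theorem~\ref{thm:lower} with $d=1$. Otherwise, the assumption $\delta\le(\alpha\eps/k)^8$ and the inequality $\log(1/\delta)\le4\delta^{-1/4}$ give $n\ge\frac{k^2\log(1/\delta)}{240\,\alpha^2\eps^2}$, which also suffices.
\end{proof}

\end{document}
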